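\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\hW}{\widehat{W}}
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large Guaranteed mean waiting time approximations}
\centerline{\Large for polling systems with retrials and glue periods}
\vspace{0.3cm}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
We study cyclic gated polling systems with Poisson arrivals, exponential
retrial times and glue (reservation) periods, in which all service,
switchover and glue times have finite variance. We give a closed-form
approximation of the mean waiting times, built from Kleinrock's formula for
delay dependent priorities. For constant glue periods we prove that it is
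correct within a factor $4$ at every station, whatever the number of
stations, the load $\rho<1$ and the other parameters. We also find the exact
worst-case error factor of two earlier approximations. It is
$1+4/(3\sqrt3)\approx1.77$ for Everitt's approximation of ordinary gated
polling, and $(1+\rho)/(1-\rho)$ for its extension to constant glue periods.

For random glue periods the new formula is correct within a much larger
factor, which depends only on their coefficients of variation. Finally we
minimize a weighted sum of mean waiting times for a given mean total glue
time. Constant glue periods are not always optimal, but those selected by the
new formula are within a factor $32$ of the optimum over all distributions.
The earlier allocation rule can lose a factor arbitrarily close to
$(1-\rho)^{-2}$.
\end{abstract}

\section{Introduction}

The subject of this paper is the mean waiting time at an individual station
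of a polling system with retrials and glue periods. We address two questions:
(i) is there a simple formula for this quantity that can be trusted for all
parameter values, and (ii) how should the glue periods be chosen if the true
waiting times, rather than approximations of them, are to be small? We first
describe the background of these questions.

In a polling system one server attends $N$ stations in turn. Under gated
service the mean waiting times can be computed numerically, see, e.g.,
Ferguson and Aminetzah \cite{FA} and Konheim, Levy and Srinivasan \cite{KLS}.
For design one usually prefers a short formula. A standard way to get one
starts from the pseudo conservation law of Boxma and Groenendijk \cite{BG},
which gives one weighted sum of the mean waiting times exactly. Everitt
\cite{Everitt} divides this sum among the stations by assuming that they all
have the same mean residual cycle time. Boon et al.\ \cite{BWAW} interpolate
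between light and heavy traffic. These formulas are supported by numerical
experiments and by their exactness in special cases. We are not aware of an
earlier error bound that is uniform in the parameters.

Retrials and glue periods were brought into polling models by Boxma and
Resing \cite{BR} and Abidini, Boxma and Resing \cite{ABR}, in order to
describe optical switches. A waiting customer circulates in an orbit. It is
admitted to the next visit of the server only if it arrives or retries during
a window, the glue period, that precedes this visit. For constant glue
periods, Abidini, Dorsman and Resing \cite{ADR} have found the heavy traffic
limit, and Kim and Kim \cite{KK} the transform of the waiting time. Our
starting point is the paper of Abidini, Boxma, Kim, Kim and Resing
\cite{ABKKR}. They derive a pseudo conservation law for general glue periods
and extend Everitt's approximation. They then minimize a weighted sum of the
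approximate mean waiting times, and show that constant glue periods attain
that minimum. The accuracy of the approximation is examined numerically, and
the exact minimization problem is left unsolved.

In the current paper we determine how wrong the assumption of equal residual
cycle times can be. For ordinary gated polling its worst-case error is a
factor of exactly $1+4/(3\sqrt3)$. With constant glue periods and load $\rho$
the worst-case factor becomes $(1+\rho)/(1-\rho)$, which is unbounded
(Theorem~\ref{thm:sharp}). The reason is that a station which admits only a
small part of its orbit per cycle has a low priority, as under the
binomial-gated discipline of Levy \cite{Levy}.

Our main result quantifies this priority effect. With constant glue periods,
the polling system divides the delay caused by randomness among its stations
in the same way as the $M/G/1$ queue with the delay dependent priorities of
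Kleinrock \cite{Kleinrock}, up to a factor $4$ (Theorem~\ref{thm:main}). This
gives a closed-form approximation that satisfies the pseudo conservation law,
has a bounded additive error in heavy traffic, and is never wrong by more
than a factor $4$. For random glue periods we prove a bound that depends only
on their coefficients of variation, though with a large constant
(Theorem~\ref{thm:general}). We use these results to solve the exact
minimization problem of \cite{ABKKR} up to a factor $32$, and we show that its
optimum need not be attained by constant glue periods (Theorem~\ref{thm:opt}).

The proofs express a variance as a sum of squared responses to earlier
disturbances. That idea belongs to the descendant set approach \cite{KLS}.
The new step is a two-sided estimate of the transform of these responses,
uniform in all parameters (Proposition~\ref{prop:key}).

Section~\ref{sec:model} describes the model and the approximations, and
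Section~\ref{sec:prep} contains the exact relations that we need.
Section~\ref{sec:const} treats constant glue periods and ends with numerical
examples. Section~\ref{sec:gen} treats general glue periods and their optimal
choice. Some open problems are collected in Section~\ref{sec:further}.

\section{The model}\label{sec:model}

We use the model of \cite{ABKKR}. One server visits stations $1,\dots,N$
cyclically, and indices are read modulo $N$. Type-$i$ customers arrive at
station $i$ in a Poisson stream of rate $\lambda_i$ and have generic service
time $B_i$. At station $i$ the server goes through a glue period $G_i$, a
visit period, and a switchover time $S_i$ to station $i+1$. A type-$i$
customer who arrives or retries during a glue period of station $i$ sticks.
All other type-$i$ customers stay in the orbit of that station, where each of
them retries at exponential rate $\nu_i$. A visit serves exactly the customers
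who stuck in the preceding glue period, in an order that does not depend on
their service times.

The service, switchover and glue times form independent i.i.d.\ sequences
with finite second moments, independent of the arrivals and retrials. We put
$\rho_i=\lambda_i\E[B_i]>0$ and assume that $\rho=\sum_i\rho_i<1$. Let
\[
 g_i=\E[G_i],\qquad P_i=1-e^{-\nu_iG_i},\qquad p_i=\E[P_i]>0,\qquad q_i=1-p_i .
\]
Given $G_i$, a customer in orbit sticks with probability $P_i$. We allow
$\nu_i=\infty$, by which we mean that $P_i=1$; this is an ordinary gated
station. The mean cycle time is
\[
 \E[C]=\frac{\sum_i(\E[S_i]+g_i)}{1-\rho},
\]
which we assume to be positive. The steady-state time from the arrival of a
type-$i$ customer to the start of its service is denoted by $W_i$.

Define
\begin{align}
 d_i&=\frac{1+\rho_i}{2}\,\E[C]+\frac{q_i}{p_i}\big(\E[C]-g_i\big),\label{eq:d}\\
 W_0&=\frac12\sum_j\lambda_j\E[B_j^2]+\frac{\sum_j(\Var S_j+\Var G_j)}{2\E[C]} .
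\end{align}
The pseudo conservation law of \cite[Section 4.2]{ABKKR} can be written as
\begin{equation}
 \sum_i\rho_i\E[W_i]=\sum_i\rho_id_i+\frac{\rho}{1-\rho}W_0 .\label{eq:pcl}
\end{equation}
The approximation of $\E[W_i]$ in \cite[Section 4.3]{ABKKR} is
\begin{equation}
 U_i=d_i+(1+\rho_i)\,\mu\,W_0,\qquad\text{where}\quad
 \mu=\frac{\rho}{(1-\rho)v},\quad v=\sum_j\rho_j(1+\rho_j).\label{eq:U}
\end{equation}
When all $\nu_i=\infty$ this is Everitt's approximation.

To define the new approximation, let
\begin{equation}
 m_i=\frac{1+\rho_i}{2}+\frac{q_i}{p_i},\qquad
 a(x)=1-\rho+\sum_j\rho_j\min(1,m_jx),\quad x\ge0 .
\end{equation}
The function $a$ increases from $1-\rho$ to $1$. We approximate $\E[W_i]$ by
\begin{equation}
 \hW_i=d_i+D_iW_0,\qquad\text{where}\quad
 D_i=m_i\int_0^{1/m_i}\frac{dx}{a(x)^2}.\label{eq:new}
\end{equation}
The integral is a finite sum. Indeed, let $0=x_0<x_1<\cdots$ consist of $0$
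and the distinct values of $b_j=1/m_j$. Since $a$ is linear between these
points,
\[
 D_i=m_i\sum_{k\ge1:\ x_k\le b_i}\frac{x_k-x_{k-1}}{a(x_{k-1})\,a(x_k)} .
\]
Moreover,
\begin{equation}
 \sum_i\rho_iD_i=\int_0^\infty\frac{a'(x)}{a(x)^2}\,dx=\frac{\rho}{1-\rho}.\label{eq:Dsum}
\end{equation}
Hence the $\hW_i$ satisfy \eqref{eq:pcl}, and they are exact for symmetric
systems.

The numbers $D_i$ have a classical meaning. The function
$a(x)\int_0^xa(t)^{-2}dt$ is piecewise linear. Its initial slope is
$1/(1-\rho)$, and its slope drops by $\rho_jD_j$ at $b_j$. Therefore
\[
 a(b_i)D_i=\frac1{1-\rho}-\sum_{j:\ b_j<b_i}\rho_jD_j\Big(1-\frac{b_j}{b_i}\Big).
\]
This is Kleinrock's recursion \cite{Kleinrock} for the nonpreemptive $M/G/1$
queue in which the priority of a waiting type-$i$ customer grows at rate
$b_i$. There $D_i$ is the mean waiting time divided by
$\frac12\sum_j\lambda_j\E[B_j^2]$.

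\section{Station sizes and mean waiting times}\label{sec:prep}

In this section the glue periods have general distributions. We first express
$\E[W_i]$ in terms of one unknown variance, and then write that variance as a
sum of squares.

\subsection{A Poisson representation of the station sizes}

Start the system empty, at the beginning of a glue period of station $1$. For
each station define a process $Z_j(t)$, with $Z_j(0)=0$, that grows at unit
rate and jumps only at the ends of the glue periods of station $j$. If such a
period has length $G_j$, and $Z_j$ equals $X_j$ at its start, then $Z_j$ jumps
down by
\[
 Y_j=P_jX_j+G_j
\]
to the value $(1-P_j)X_j$. Note that $X_j$ is independent of $G_j$. We write
$\bm Z=(Z_1,\dots,Z_N)$, $\bm1$ for the vector of ones, and $\bm1_j$ for the
$j$th unit vector.

\begin{prop}\label{prop:wait}
The first two moments of $X_i$ converge as the cycle number tends to
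infinity. Denote the limits by $\E[X_i]$ and $\E[X_i^2]$, and put
$y_i=p_i^2\Var X_i$. Then $p_i\E[X_i]+g_i=\E[C]$, and
\begin{equation}
 \E[W_i]=d_i+\frac{m_iy_i}{\E[C]}
 +\frac{(1+\rho_i)\Var G_i+2\rho_i\Cov(P_i,G_i)\E[X_i]-(1-\rho_i)\Var(P_i)\E[X_i^2]}{2\E[C]} .
 \label{eq:wait}
\end{equation}
\end{prop}

\noindent{\bf Proof.} Call a customer unassigned until the end of the glue
period in which it sticks. Let the history at time $t$ consist of the
switchover, glue and service periods up to $t$, and the numbers of customers
who stuck in the completed glue periods. Given the history, the numbers of
unassigned customers are independent Poisson variables with means
$\lambda_jZ_j(t)$. This follows by induction over the periods. Arrivals add
independent Poisson variables. At the end of a glue period of station $j$,
thinning splits its unassigned customers into two independent Poisson
variables with means $\lambda_jY_j$ and $\lambda_j(1-P_j)X_j$, and only the
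first is revealed. In particular, the ensuing visit time $V_j$ is
conditionally compound Poisson, with mean $\rho_jY_j$ and variance
$\lambda_j\E[B_j^2]Y_j$.

Between the starts of the glue periods of stations $j$ and $j+1$ we have
\begin{equation}
 \bm Z\ \longmapsto\ \bm Z+(G_j+V_j+S_j)\bm1-Y_j\bm1_j .\label{eq:step}
\end{equation}
So the first and second moments of $\bm Z$ obey an affine, block triangular
recursion from cycle to cycle. Its diagonal blocks are the moment recursions
of the maps $\bm Z\mapsto\bm Z+P_jZ_j(\rho_j\bm1-\bm1_j)$, applied for
$j=1,\dots,N$. These maps preserve nonnegativity. The $j$th map lowers
$\ell=\sum_l\rho_lZ_l$ by $(1-\rho)\rho_jP_jZ_j$, and the other maps do not
lower $Z_j$. With $r=1-(1-\rho)\min_jp_j<1$, the value $\ell'$ after one cycle
therefore satisfies $0\le\ell'\le\ell$, $\E[\ell']\le r\ell$ and
$\E[\ell'^2]\le r\ell^2$. Nonnegative vectors span $\mathbb R^N$, and their
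outer products span the symmetric matrices. Hence both blocks have spectral
radius less than one, and the moments converge.

In the limit, $\E[Y_j]$ equals the mean cycle length for every $j$, and
adding up the parts of a cycle shows that this length is $\E[C]$. The mean
orbit sizes are bounded, and the empty state can be reached from every state
in one cycle. So the system regenerates at the cycles that start empty, after
a number of cycles with finite mean.

The area under $Z_i$ grows by $\frac12[(X_i+G_i)^2-(1-P_i)^2X_i^2]$ per cycle,
apart from a telescoping term. The assigned type-$i$ customers wait during
their visit for a total time with conditional mean
$\frac12\lambda_i\rho_iY_i^2$. The renewal reward theorem and Little's law now
give
\begin{align*}
 2\E[C]\E[W_i]&=\E\big[(X_i+G_i)^2-(1-P_i)^2X_i^2+\rho_iY_i^2\big]\\
 &=\big(2p_i-(1-\rho_i)\E[P_i^2]\big)\E[X_i^2]+2\big(g_i+\rho_i\E[P_iG_i]\big)\E[X_i]+(1+\rho_i)\E[G_i^2].
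\end{align*}
Since $2m_ip_i^2=2p_i-(1-\rho_i)p_i^2$ and $p_i\E[X_i]+g_i=\E[C]$, we also have
\begin{equation}
 2\E[C]d_i+2m_iy_i=2m_ip_i^2\E[X_i^2]+2(1+\rho_ip_i)g_i\E[X_i]+(1+\rho_i)g_i^2 .\label{eq:base}
\end{equation}
Subtraction yields \eqref{eq:wait}. \qed

\subsection{The response to a disturbance}

Consider the deterministic recursion whose steps $j=1,\dots,N$ are repeated
cyclically, step $j$ being
\begin{equation}
 \bm Z\ \longmapsto\ \bm Z+Y(\rho_j\bm1-\bm1_j),\qquad Y=p_jZ_j .\label{eq:mean}
\end{equation}
We call $Y$ the output of the step. By the previous proof all solutions decay
geometrically. Start the recursion just after step $k$ from the vector
$\bm1$, and let $R_{ik}(z)$ be the generating function of the successive
outputs of step $i$, numbered from $0$. Define $\tilde R_{ik}(z)$ in the same
way for the initial vector $\rho_k\bm1-\bm1_k$. Let $\|\cdot\|^2$ denote the
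sum of the squared coefficients of a power series, and put
\begin{gather*}
 \Lambda_{ik}=2m_i\|R_{ik}\|^2,\qquad M_{ik}=\|\tilde R_{ik}\|^2,\qquad
 \sigma_k^2=\lambda_k\E[B_k^2]\E[C]+\Var S_k,\\
 \kappa_k=\frac{\Var P_k}{p_k^2},\qquad
 \kappa=\max_k\frac{\Var G_k}{g_k^2}\quad(\text{with }0/0=0).
\end{gather*}

\begin{prop}\label{prop:var}
We have $\kappa_k\le\min(\kappa,q_k/p_k)$ and
\begin{equation}
 y_i=y_i^0+\sum_k\kappa_kM_{ik}y_k,\label{eq:y}
\end{equation}
where
\begin{equation}
 0\le y_i^0-\sum_k\frac{\sigma_k^2\Lambda_{ik}}{2m_i}
 \le\sum_k\Big(\frac{\Var(G_k)\Lambda_{ik}}{m_i}+2\kappa\,\E[C]^2M_{ik}\Big).\label{eq:y0}
\end{equation}
\end{prop}

\noindent{\bf Proof.} From $0\le P_k\le1$ we get $\Var P_k\le p_kq_k$. For
finite $\nu_k$, the difference $G_k/g_k-P_k/p_k$ has mean zero and changes sign
at most once, from negative to positive, as $G_k$ increases. The sum
$G_k/g_k+P_k/p_k$ increases with $G_k$. Hence their product has nonnegative
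mean, which gives $\kappa_k\le\kappa$.

By \eqref{eq:step}, the deviation of $\bm Z$ from its mean follows
\eqref{eq:mean}, except that step $k$ also adds the vector
\[
 (\xi+\gamma)\bm1+(\eta'+\eta'')(\rho_k\bm1-\bm1_k).
\]
Here $\xi=V_k-\rho_kY_k+S_k-\E[S_k]$ and $\gamma=G_k-g_k$, while
\[
 \eta'=(P_k-p_k)\E[X_k]+\gamma,\qquad \eta''=(P_k-p_k)(X_k-\E[X_k]),
\]
with the mean of $X_k$ taken in the current cycle. These variables are
martingale differences. They are mutually uncorrelated, except for $\gamma$
and $\eta'$ of the same step. In the limit $\Var\xi=\sigma_k^2$,
$\Var\eta''=\kappa_ky_k$ and
$\Var\eta'\le\kappa(p_k\E[X_k]+g_k)^2=\kappa\E[C]^2$. The variables $\eta''$
contribute the sum in \eqref{eq:y}, and the variables $\xi$ contribute the sum
in the middle of \eqref{eq:y0}. The contribution of the pairs
$(\gamma,\eta')$ is nonnegative, and is bounded by means of
$(s+t)^2\le2s^2+2t^2$. \qed

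\medskip
To describe the responses, define
\[
 f_j(z)=1+\frac{\rho_jp_j(1-z)}{1-q_jz},\qquad f=\prod_{j=1}^Nf_j,\qquad
 h(z)=\frac{1-z}{1-zf(z)}=\sum_{n\ge0}h_nz^n .
\]
Let $f_{ki}$ be the product of the $f_j$ over the stations that the server
passes after leaving $k$ and before next reaching $i$. Thus $f_{k,k+1}=1$ and
$f_{kk}=f/f_k$.

\begin{prop}\label{prop:resp}
\begin{itemize}
\item[(i)] The responses are
\[
 R_{ik}=\frac{p_i}{1-q_iz}f_{ki}h,\qquad
 \tilde R_{ik}=\frac{\rho_k(1-z)}{1-q_kz}R_{ik}-\delta_{ik}\frac{p_i}{1-q_iz}.
\]
\item[(ii)] The $h_n$ are nonnegative and decay geometrically, $h_0=1$,
$\sum_nh_n=1/(1-\rho)$, and
\begin{equation}
 fh=1+(h-1)/z .\label{eq:fh}
\end{equation}
\item[(iii)] For every $k$, $\sum_i\rho_i\Lambda_{ik}=\rho/(1-\rho)$ and
$\sum_i2\rho_im_iM_{ik}=\rho_k(1-\rho_k)$.
\item[(iv)] $\Lambda_{ik}\ge f_{ki}(0)^2/(1-\rho_i)\ge1/(1-\rho_i)$.
\end{itemize}
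\end{prop}

\noindent{\bf Proof.} We may take $k=N$. Starting from $\bm1$, let $T$ be a
clock with initial value $1$ that is advanced by $\rho_jY$ in each step $j$.
Then $Z_j$ equals $T$ minus the sum of the earlier outputs of step $j$. Let
$T_j(z)$ be the generating function of the clock values before step $j$, and
$T_{N+1}(z)$ that of the values after step $N$. From
$R_{jN}=p_j(T_j-zR_{jN}/(1-z))$ we get
\[
 R_{jN}=\frac{p_j(1-z)}{1-q_jz}T_j,\qquad T_{j+1}=f_jT_j,\qquad T_1=1+zT_{N+1}.
\]
Hence $(1-z)T_1=h$, which gives the first formula in (i). For the second, the
clock starts at $\rho_N$ and step $N$ has an earlier output equal to $1$. This
subtracts $p_N/(1-q_Nz)$ from the transform of the outputs of step $N$. The
equation for $T_1$ becomes $T_1=\rho_N(1-z)/(1-q_Nz)+zfT_1$, and the formula
follows.

For $n\ge1$, the $h_n$ are the increments of the clock over successive cycles,
starting from $\bm1$. The quantity $\ell=\sum_l\rho_lZ_l$ falls from $\rho$ to
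$0$, by $1-\rho$ per unit of the clock. This proves (ii), since
\eqref{eq:fh} is immediate from the definition of $h$.

For (iii), let $H(\bm Z)=\sum_l\rho_lZ_l^2+\ell^2/(1-\rho)$. Expanding the
squares shows that \eqref{eq:mean} changes $H$ by
\[
 -2\rho_jZ_jY+\rho_j(1-\rho_j)Y^2=-2\rho_jm_jY^2 .
\]
Sum this over all steps, and use $H(\bm1)=\rho/(1-\rho)$ and
$H(\rho_k\bm1-\bm1_k)=\rho_k(1-\rho_k)$.

Finally, the first coefficient of $R_{ik}$ is $p_if_{ki}(0)\ge p_i$. Each
further coefficient is at least $1-(1-\rho_i)p_i$ times the previous one,
because $\bm Z$ stays nonnegative. Summing the geometric series of squares
gives (iv). \qed

\section{The polling system with retrials and constant glue periods}\label{sec:const}

Throughout this section $G_i=g_i$ for all $i$. Then $\kappa=0$, and
Propositions~\ref{prop:wait} and~\ref{prop:var} reduce to
\begin{equation}
 \E[W_i]=d_i+\sum_k\frac{\sigma_k^2}{2\E[C]}\Lambda_{ik},\qquad\text{with}\quad
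 \sum_k\frac{\sigma_k^2}{2\E[C]}=W_0 .\label{eq:const}
\end{equation}
So we have to compare $\Lambda_{ik}$ with $D_i$ and with $(1+\rho_i)\mu$. These
numbers depend only on the $\rho_j$ and $p_j$. The estimates for them will
therefore also be available in Section~\ref{sec:gen}.

\subsection{Accuracy of the new approximation}

On the unit circle we write $z=e^{-\im\theta}$ and $x=2\tan(\theta/2)$, for
$0<\theta<\pi$. Let
\[
 \alpha_j=m_j+\frac{\rho_j}2,\qquad
 \beta_j=m_j-\frac{\rho_j}2=\frac{1+q_j}{2p_j}\ge\frac12 .
\]
Then
\begin{equation}
 1-z=\frac{\im x}{1+\im x/2},\qquad
 \frac{p_j}{1-q_jz}=\frac{1+\im x/2}{1+\im\beta_jx},\qquad
 f_j=\frac{1+\im\alpha_jx}{1+\im\beta_jx}.\label{eq:cayley}
\end{equation}
In particular $|f_j|\ge1$, so that $|h|\le|f_{ki}h|\le|fh|\le1/(1-\rho)$ by
Proposition~\ref{prop:resp}(ii). Since $d\theta=dx/(1+x^2/4)$, Parseval's
identity gives
\begin{equation}
 \Lambda_{ik}=\frac{2m_i}{\pi}\int_0^\infty\frac{|f_{ki}h|^2}{1+\beta_i^2x^2}\,dx .\label{eq:parseval}
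\end{equation}
The next proposition links the polling system to the function $a$.

\begin{prop}\label{prop:key}
For all $x>0$,
\[
 |fh|\ge\frac1{a(x)}\qquad\text{and}\qquad|h|\le\frac{\sqrt2}{a(x)} .
\]
\end{prop}

\noindent{\bf Proof.} Put $K_j=1/f_j$ and $K_{<j}=K_1\cdots K_{j-1}$. By
\eqref{eq:cayley},
\[
 1-K_j=\rho_j(1-z)\frac{1+\im x/2}{1+\im\alpha_jx}.
\]
Thus $|K_j|\le1$ and $|1-K_j|\le\rho_j|1-z|$, whence
$|1-K_{<j}|\le|1-z|\sum_{l<j}\rho_l$. Using $1-1/f=\sum_jK_{<j}(1-K_j)$, we find
\[
 \frac1{fh}=1-\frac{1-1/f}{1-z}
 =1-\rho+\sum_j\rho_j\,\frac{\im(\alpha_j-\frac12)x+(1+\im x/2)(1-K_{<j})}{1+\im\alpha_jx},
\]
and so
\[
 \frac1{|fh|}\le1-\rho+\sum_j\rho_j\,
 \frac{\big(\alpha_j-\frac12+\sum_{l<j}\rho_l\big)x}{\sqrt{1+\alpha_j^2x^2}} .
\]
The left-hand side does not depend on the order of the stations. We may
therefore average this bound with the one for the reversed order. The bracket
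then becomes $\alpha_j-\frac12+\frac12(\rho-\rho_j)\le m_j$. As
$m_jx/\sqrt{1+\alpha_j^2x^2}\le\min(1,m_jx)$, the first inequality follows.

For the second inequality let $\chi_j=\arg f_j\in(0,\pi/2)$. We claim that
\begin{equation}
 \chi_j\le\rho_j\theta\qquad\text{and}\qquad|f_j|-1\ge m_jx\,\chi_j .\label{eq:chi}
\end{equation}
The first part holds because $\beta_j\ge\frac12$:
\[
 \chi_j=\int_{\beta_j}^{\alpha_j}\frac{x\,dt}{1+t^2x^2}
 \le\frac{\rho_jx}{1+x^2/4}=\rho_j\sin\theta .
\]
For the second part put $s=|1+\im\alpha_jx|$ and $t=|1+\im\beta_jx|$. Since
$\beta_j\le\alpha_j\le3\beta_j$, we have
$\alpha_j^2+3\beta_j^2\le4\alpha_j\beta_j$. Hence
$st+t^2\le\frac12(s^2+3t^2)\le2(1+\alpha_j\beta_jx^2)$, and
\[
 |f_j|-1=\frac{s^2-t^2}{st+t^2}\ge\frac{\rho_jm_jx^2}{1+\alpha_j\beta_jx^2}
 =m_jx\tan\chi_j .
\]
This proves \eqref{eq:chi}.

Now $zf=|f|e^{-\im\varphi}$ with $\varphi=\theta-\sum_j\chi_j\in(0,\theta)$, so
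\[
 |1-zf|^2=(|f|-1)^2+4|f|\sin^2\frac\varphi2\ge\frac12\Big(|f|-1+2\sin\frac\varphi2\Big)^2 .
\]
We have $|f|-1\ge\sum_j(|f_j|-1)$ and $|1-z|=2\sin(\theta/2)\le\theta$.
Concavity of the sine gives $2\sin(\varphi/2)\ge|1-z|\varphi/\theta$. Therefore
\[
 \frac{\sqrt2}{|h|}=\frac{\sqrt2\,|1-zf|}{|1-z|}
 \ge\frac{\sum_j(|f_j|-1)+\varphi}{\theta}
 \ge1-\rho+\sum_j\Big(\rho_j-(1-m_jx)\frac{\chi_j}{\theta}\Big).
\]
The $j$th term is at least $\rho_j$ if $m_jx\ge1$. Otherwise it is at least
$\rho_jm_jx$, by the first part of \eqref{eq:chi}. So the right-hand side is
at least $a(x)$. \qed

\begin{thm}\label{thm:main}
Suppose that the glue periods are constant.
\begin{itemize}
\item[(i)] For every station $i$,
$\frac14D_iW_0\le\E[W_i]-d_i\le4D_iW_0$. In particular,
\[
 \tfrac14\hW_i\le\E[W_i]\le4\hW_i .
\]
\item[(ii)] If the arrival rates are multiplied by a common factor so that
$\rho\uparrow1$, all other parameters being fixed, then $\E[W_i]-\hW_i$
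remains bounded.
\end{itemize}
\end{thm}

\noindent{\bf Proof.} (i) Fix $i$ and define the average
\[
 \langle\phi\rangle=\frac{2m_i}{\pi}\int_0^\infty\frac{\phi(x)}{1+m_i^2x^2}\,dx .
\]
Since $1\le|f_{ki}|\le|f|/|f_i|$ and $\beta_i\le m_i\le\alpha_i$, Equations
\eqref{eq:cayley} and \eqref{eq:parseval} give
\begin{equation}
 \langle|h|^2\rangle\le\Lambda_{ik}\le\langle|fh|^2\rangle .\label{eq:sandwich}
\end{equation}

The two sides differ by at most a factor $2$. To see this, choose $q\in[0,1)$
with $(1+q)/(2(1-q))=m_i$, and let $u(z)=1/(1-qz)$. The computation that led to
\eqref{eq:parseval} shows that $\langle|F|^2\rangle=(1-q^2)\|uF\|^2$ for $F=h$
and $F=fh$. The series $u$ and $\tilde u=u(h-1)/z$ have nonnegative
coefficients. Hence, by \eqref{eq:fh},
\[
 \|ufh\|^2=\|u+\tilde u\|^2\le2\|u\|^2+2\|\tilde u\|^2\le2\|u+z\tilde u\|^2=2\|uh\|^2 .
\]
Combining this with \eqref{eq:sandwich} and Proposition~\ref{prop:key}, we get
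\[
 \tfrac12\langle a^{-2}\rangle\le\tfrac12\langle|fh|^2\rangle\le\Lambda_{ik}
 \le2\langle|h|^2\rangle\le4\langle a^{-2}\rangle .
\]

The nonincreasing function $a^{-2}$ is a positive mixture of indicators of
intervals $[0,t)$, $t\le\infty$. The average $\langle\cdot\rangle$ of such an
indicator is $\frac2\pi\arctan(m_it)$, and its uniform average over
$[0,1/m_i]$ is $\min(1,m_it)$. The ratio of these two numbers lies in
$[\frac12,1]$. Thus $\frac12D_i\le\langle a^{-2}\rangle\le D_i$, and
\begin{equation}
 \tfrac14D_i\le\Lambda_{ik}\le4D_i\qquad\text{for all }i,k.\label{eq:four}
\end{equation}
Now (i) follows from \eqref{eq:const}.

(ii) We have $a(x)\ge\rho\min(1,x/2)$, so $D_i/m_i-D_l/m_l$ remains bounded
for all $i,l$. The same holds for $\Lambda_{ik}/m_i-\Lambda_{lk}/m_l$. Indeed,
in \eqref{eq:parseval} the factors multiplying $|h|^2\le2/a^2$ differ by
$O(\min(x^2,x^{-2}))$. Hence the numbers $(\Lambda_{ik}-D_i)/m_i$,
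$i=1,\dots,N$, stay within a bounded distance of each other. Their average
with weights $\rho_im_i$ is zero, by \eqref{eq:Dsum} and
Proposition~\ref{prop:resp}(iii). So they are bounded, and so is $W_0$. \qed

\subsection{Worst case of the earlier approximations}

We now turn to the approximation \eqref{eq:U}.

\begin{thm}\label{thm:sharp}
Suppose that the glue periods are constant.
\begin{itemize}
\item[(i)] For ordinary gated polling, i.e., if all $\nu_j=\infty$,
\[
 \frac23\le\frac{\E[W_i]}{U_i}\le1+2\rho(1-\rho^2).
\]
The upper bound is best possible for every $\rho$. Hence the supremum of
$\max(\E[W_i]/U_i,\,U_i/\E[W_i])$ over all such systems is $1+4/(3\sqrt3)$.
\item[(ii)] For arbitrary retrial rates,
\[
 1-\rho\le\frac{\E[W_i]}{U_i}\le\frac{1+\rho}{1-\rho}.
\]
Both bounds are best possible for every $\rho$, when $N$ is unrestricted.
\end{itemize}
\end{thm}

\noindent{\bf Proof.} By \eqref{eq:const}, $\E[W_i]/U_i$ is a convex
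combination of $1$ and the ratios $\Lambda_{ik}/((1+\rho_i)\mu)$. It tends to
the $k$th ratio if $\Var S_k\to\infty$ with $\E[S_k]>0$ fixed. So it is enough
to study these ratios. Limits in \eqref{eq:parseval} will be justified by the
bound $|f_{ki}h|\le1/(1-\rho)$.

(i) Here $\Lambda_{ik}=(1+\rho_i)\|f_{ki}h\|^2$. By
Proposition~\ref{prop:resp}(iii), $\mu$ is the average of $\|f_{ki}h\|^2$ over
$i$, with weights $\rho_i(1+\rho_i)/v$. By \eqref{eq:fh},
\[
 \|h\|^2\le\|f_{ki}h\|^2\le\|fh\|^2=\|h\|^2+2h_1,\qquad h_1=\prod_j(1+\rho_j)-1 .
\]
Thus $\|h\|^2\le\mu$, and the ratio is at most $1+2h_1/\mu$. Let $e_n$ be the
elementary symmetric polynomials in $\rho_1,\dots,\rho_N$, and let
$t=e_2/e_1<\frac12$. Newton's inequalities imply $e_{n+1}\le te_n$ for
$n\ge1$, so $h_1\le\rho/(1-t)$. Also
\[
 v=\rho(1+\rho-2t)\le\rho(1+\rho)(1-t).
\]
Hence $h_1/\mu=h_1v(1-\rho)/\rho\le\rho(1-\rho^2)$, which is the upper bound.

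For the lower bound, note that reversing the order of the stations changes
neither $h$ nor $\mu$. On the unit circle
$|f_1\cdots f_{i-1}|^2+|f_{i+1}\cdots f_N|^2\le1+|f|^2$. Multiplying by
$|h|^2$, integrating and averaging over $i$ gives $2\mu\le\|h\|^2+\|fh\|^2$.
Since $2h_1\le1+h_1^2\le\|h\|^2$, we obtain $\|h\|^2\ge\frac23\mu$.

For sharpness take $N=2$, $i=k=2$ and let $\rho_2\to0$ with $\rho$ fixed. Then
$h\to1/(1-\rho z)$, $\mu\to1/(1-\rho^2)$ and
$\|f_1h\|^2\to1/(1-\rho^2)+2\rho$. The ratio tends to $1+2\rho(1-\rho^2)$. Its
maximum, at $\rho=1/\sqrt3$, is $1+4/(3\sqrt3)>3/2$.

(ii) By Proposition~\ref{prop:resp}(iv) and \eqref{eq:sandwich},
\[
 1+\rho_i\le\Lambda_{ik}\le(1-\rho)^{-2}.
\]
Since $\rho\le v\le\rho(1+\rho)$, we have
$1/(1-\rho^2)\le\mu\le1/(1-\rho)$. Both bounds follow.

To approach the upper bound take $N=2$, and let first $\rho_1\to0$ and then
$p_1\to0$. After the first limit $h$ depends only on station $2$, and
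$\mu=1/(1-\rho^2)$. In the second limit the average $\langle\cdot\rangle$ for
$i=1$ concentrates at $z=1$, so $\Lambda_{1k}\to h(1)^2=(1-\rho)^{-2}$.

To approach the lower bound give all stations load $\rho/N$, and let $p_j\to0$
for $j\ne1$. Then $f_j\to1$ for these stations, so $\Lambda_{1k}$ tends to its
value for station $1$ alone. That value is $1/(1-\rho_1)$, by
Proposition~\ref{prop:resp}(iii). As $N\to\infty$ it tends to $1$, while
$\mu\to1/(1-\rho)$. \qed

\subsection{Numerical examples}

\noindent{\bf Example 1.} Table~\ref{tab:1} concerns the two-station systems
of \cite[Table 1]{ABKKR}, from which the exact values and the $U_i$ are taken.
Service and switchover times are exponential, and $\lambda_1=1$,
$\E[B_1]=0.45$, $\E[S_1]=1$, $g_1=0.5$, $\nu_1=1$. Both approximations do
well. In all these cases the term $d_i$, which they have in common with
\eqref{eq:const}, makes up more than $90\%$ of the mean waiting time.

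\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$\lambda_2$&$\E[B_2]$&$\E[S_2]$&$g_2$&$\nu_2$&$(\E[W_1],\E[W_2])$&$(U_1,U_2)$&$(\hW_1,\hW_2)$\\\hline
1&0.45&1&0.5&1&(71.61, 71.61)&(71.61, 71.61)&(71.61, 71.61)\\
0.5&0.45&1&0.5&1&(21.44, 20.34)&(21.49, 20.24)&(21.43, 20.35)\\
0.5&0.2&1&0.5&1&(15.18, 13.96)&(15.21, 13.83)&(15.17, 13.97)\\
0.5&0.2&2&0.5&1&(20.52, 18.82)&(20.55, 18.71)&(20.50, 18.90)\\
0.5&0.2&2&1&1&(23.01, 11.48)&(22.99, 11.67)&(23.00, 11.54)\\
0.5&0.2&2&1&0.5&(22.97, 20.31)&(22.99, 20.20)&(22.95, 20.39)\\\hline
\end{tabular}
\caption{Exact mean waiting times and the two approximations.}\label{tab:1}
\end{table}

\noindent{\bf Example 2.} The picture changes when the switchover and glue
times are short and the retrial rates differ. Take two stations with
$\lambda_i=0.45$, exponential service times of mean $1$, $S_i=0.04$ and
$g_i=0.01$. Let the retrial rates be such that $p_1=1$ and $p_2=0.1$. Then
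\[
 h(z)=\frac{1-0.9z}{1-1.41525z+0.42525z^2},\qquad
 \|h\|^2\approx1.9756,\qquad\|f_2h\|^2\approx2.0828 .
\]
By \eqref{eq:const} and \eqref{eq:pcl} the mean waiting times are
$(3.37,\,24.99)$. Formula \eqref{eq:new} gives $(3.30,\,25.06)$, whereas
\eqref{eq:U} gives $(9.725,\,18.635)$.

\section{The polling system with retrials and general glue periods}\label{sec:gen}

We now allow random glue periods. Recall that $\kappa$ is the largest of their
squared coefficients of variation, so that $\kappa=1$ for exponential glue
periods. Let $W_0'=\sum_k\sigma_k^2/(2\E[C])$ be the value of $W_0$ without
the variances of the glue periods.

\subsection{Accuracy of the new approximation}

\begin{thm}\label{thm:general}
For all glue period distributions with finite variance,
\begin{equation}
 \E[W_i]\ge\frac{d_i}2+\frac{D_iW_0'}8+\frac{\Var G_i}{2\E[C]} .\label{eq:lower}
\end{equation}
Moreover, there is an absolute constant $K$ such that
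\[
 \frac{\hW_i}{8+2\kappa}\le\E[W_i]\le K(1+\kappa)^3\,\hW_i .
\]
\end{thm}

\noindent{\bf Proof.} We have $\Var P_i\le p_iq_i\le m_ip_i^2$. So
\eqref{eq:base} gives $\Var(P_i)\E[X_i^2]\le\E[C]d_i+m_iy_i$. As
$\Cov(P_i,G_i)\ge0$, it follows from \eqref{eq:wait} that
\[
 \E[W_i]\ge\frac12\Big(d_i+\frac{m_iy_i}{\E[C]}\Big)+\frac{\Var G_i}{2\E[C]} .
\]
By Proposition~\ref{prop:var} and \eqref{eq:four},
$m_iy_i/\E[C]\ge D_iW_0'/4$. This proves \eqref{eq:lower}. Further,
$D_i\le(1-\rho)^{-2}$ and $\sum_jg_j\le(1-\rho)\E[C]$, so that
$D_i(W_0-W_0')\le\kappa\E[C]/2\le\kappa d_i$. Hence
\[
 \hW_i\le(1+\kappa)d_i+D_iW_0'\le(8+2\kappa)\E[W_i].
\]

For the upper bound we must control the feedback in \eqref{eq:y}. Put
\[
 w_k(x)=\rho_k\min(1,m_kx),\qquad\pi_k(x)=\frac{w_k(x)}{a(x)},\qquad x>0,
\]
so that $\sum_k\pi_k(x)\le1$. We proceed in three steps.

{\it Step 1: the rows of $M$.} By \eqref{eq:fh} and
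Proposition~\ref{prop:key}, $|fh|\le|h|+2\le7/(2a)$. Also
$|f_{ki}|\le|f|/|f_k|$ and $p_km_k\ge\frac12$. Hence \eqref{eq:cayley} gives
\[
 \Big|\frac{\rho_k(1-z)}{1-q_kz}f_{ki}h\Big|
 \le\frac{\rho_kx\,|fh|}{p_k|1+\im\alpha_kx|}\le2w_k|fh|\le7\pi_k ,
\]
and therefore
\begin{equation}
 |\tilde R_{ik}|\le(7\pi_k+\delta_{ik})\Big|\frac{p_i}{1-q_iz}\Big| .\label{eq:Rt}
\end{equation}
Now $(7\pi_k+\delta_{ik})^2\le63\pi_k+\delta_{ik}$ and
$\|p_i/(1-q_iz)\|^2=p_i/(1+q_i)$. So for all $t_1,\dots,t_N\ge0$,
\begin{equation}
 \sum_kM_{ik}t_k\le\frac{p_i}{1+q_i}\Big(t_i+63\sup_x\sum_k\pi_k(x)t_k\Big).\label{eq:row}
\end{equation}
Note that $p_i/(1+q_i)=1/(2\beta_i)\le1/m_i$.

{\it Step 2: the terms $y_j^0$.} By \eqref{eq:row}, $\sum_kM_{ik}\le64/m_i$.
Together with \eqref{eq:y0} and \eqref{eq:four} this yields
\[
 \frac{m_iy_i^0}{\E[C]}\le\Gamma_i:=8D_iW_0+128\kappa\,\E[C]\le(8+256\kappa)\hW_i .
\]
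For all $i,j$ we have $1/m_j\le2$ and $D_j/m_j\le\int_0^2a^{-2}dx\le2D_i$, since
$a^{-2}$ is nonincreasing. Hence $\max_jy_j^0\le2\Gamma_i\E[C]$ for every $i$.

{\it Step 3: the columns of $M$.} Suppose that $\kappa x\le1$. Since also
$\kappa_k\le q_k/p_k\le m_k$, Proposition~\ref{prop:resp}(iii) gives
\[
 \sum_jw_j(x)\kappa_kM_{jk}\le\kappa_kx\sum_j\rho_jm_jM_{jk}
 \le\tfrac12\rho_k\kappa_kx\le\tfrac12w_k(x).
\]
Summing \eqref{eq:y} with the weights $w_j(x)$, we conclude that
$\sum_k\pi_k(x)y_k\le2\max_jy_j^0$. Now suppose that $\kappa x>1$. The function
$w_k$ is concave, vanishes at $0$ and is constant on $[2,\infty)$. So
$w_k(x)\le(1+2\kappa)w_k(1/\kappa)$, while $a(x)\ge a(1/\kappa)$. In both cases,
by Step 2,
\[
 \sum_k\pi_k(x)y_k\le4(1+2\kappa)\Gamma_i\E[C].
\]

Finally apply \eqref{eq:row} with $t_k=\kappa_ky_k$ in \eqref{eq:y}. The term
$t_ip_i/(1+q_i)$ is at most $y_iq_i/(1+q_i)\le y_i/2$. Therefore
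\[
 \frac{m_iy_i}{\E[C]}\le\big(2+504\kappa(1+2\kappa)\big)\Gamma_i .
\]
Since $\Cov(P_i,G_i)\le\kappa p_ig_i$, the last fraction in \eqref{eq:wait} is
at most $\kappa g_i\le2\kappa d_i$. The upper bound follows with
$K=3\cdot10^5$. \qed

\medskip
This value of $K$ is of no numerical use. The content of the upper bound is
that the error cannot grow without limit with $N$, with the load, or with the
differences between the stations. Some dependence on $\kappa$ is necessary.
For example, take $N=2$, $\nu_2=\infty$, and let $G_1$ equal $\varepsilon$ with
probability $\varepsilon$ and $0$ otherwise. The visit time $V_1$ has mean
$\rho_1\E[C]$ and is positive with probability at most $\varepsilon$. Hence
$\E[W_2]\ge\E[V_1^2]/(2\E[C])\ge\rho_1^2\E[C]/(2\varepsilon)$, whereas $\hW_2$
stays bounded as $\varepsilon\to0$ with fixed positive switchover times.

\subsection{Optimal choice of the glue period distributions}

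Let all $\nu_i$ be finite, and let $c_1,\dots,c_N$ and $L$ be positive. The
problem posed in \cite[Section 4.4]{ABKKR} is to choose the distributions of
the glue periods so as to
\begin{equation}
 \text{minimize}\quad\sum_ic_i\E[W_i]\qquad\text{subject to}\quad\sum_i\E[G_i]=L.\label{eq:opt}
\end{equation}
We call the objective the cost. The constraint fixes $\E[C]$ and $W_0'$. Let
$\bm g^U$ be the vector of constant glue periods that minimizes $\sum_ic_iU_i$
under the constraint; this is the rule of \cite{ABKKR}. Let $\hat{\bm g}$
minimize the explicit function $\sum_ic_i\hW_i$ over constant glue periods with
sum $L$. It exists because this function is continuous and tends to infinity
when some $g_i\to0$.

\begin{thm}\label{thm:opt}
\begin{itemize}
\item[(i)] The cost of $\hat{\bm g}$ is at most $16$ times that of any
feasible constant glue periods, and at most $32$ times that of any feasible
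glue period distributions.
\item[(ii)] For every $\rho\in(0,1)$ and $r<(1-\rho)^{-2}$ there is a
two-station instance with load $\rho$ in which the cost of $\bm g^U$ exceeds
$r$ times that of other feasible constant glue periods.
\item[(iii)] There is a two-station instance in which a feasible choice with a
random glue period has a strictly lower cost than all feasible constant glue
periods.
\end{itemize}
\end{thm}

\noindent{\bf Proof.} (i) The factor $16$ follows by applying
Theorem~\ref{thm:main} twice. Now take any feasible distributions. Let
$g_i'=-\nu_i^{-1}\log q_i$ be the constant glue period with the same $p_i$.
Then $p_i/\nu_i\le g_i'\le g_i$, the latter by Jensen's inequality. From
$1-e^{-t}\ge t/(1+t)$ and the Cauchy--Schwarz inequality,
\[
 p_i\ge\E\Big[\frac{\nu_iG_i}{1+\nu_iG_i}\Big]\ge\frac{\nu_ig_i^2}{g_i+\nu_i\E[G_i^2]},
 \qquad\text{so}\qquad
 \frac{g_i-g_i'}{p_i}\le\frac{g_i}{p_i}-\frac1{\nu_i}\le\frac{\E[G_i^2]}{g_i}.
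\]
Let $d_i'=d_i+(g_i-g_i')q_i/p_i$ be \eqref{eq:d} with $g_i'$ in place of $g_i$
and the same $\E[C]$. If $g_i\le\E[C]/2$, then
$d_i'-d_i\le(\E[C]-g_i)q_i/p_i\le d_i$. Otherwise
$d_i'-d_i\le\E[G_i^2]/g_i\le2d_i+2\Var(G_i)/\E[C]$. In both cases
\eqref{eq:lower} gives
\begin{equation}
 d_i'+D_iW_0'\le8\E[W_i].\label{eq:eight}
\end{equation}

Make the vector $\bm g'$ feasible by adding $L-\sum_jg_j'$ to the glue period
of a station $l$ that maximizes $c_l/\rho_l$. This does not increase $d_l'$ or
$m_l$. Hence it does not increase $a$, and it does not decrease $D_j$ for
$j\ne l$. By \eqref{eq:Dsum},
\[
 \sum_jc_jD_j=\frac{c_l}{\rho_l}\,\frac{\rho}{1-\rho}
 -\sum_{j\ne l}\Big(\frac{c_l}{\rho_l}-\frac{c_j}{\rho_j}\Big)\rho_jD_j ,
\]
so this sum does not increase. By \eqref{eq:eight}, the value of
$\sum_ic_i\hW_i$ for the resulting constant glue periods, and hence for
$\hat{\bm g}$, is at most $8$ times the cost of the given distributions.
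Theorem~\ref{thm:main} now gives the factor $32$.

(ii) Take $c_1=1$ and $c_2$ small. As in the proof of
Theorem~\ref{thm:sharp}(ii), choose $\rho_1$ and $\nu_1$ so small that
$\Lambda_{11}$ is close to $(1-\rho)^{-2}$ when $g_1=L$ and $p_2=1$. The vector
$\bm g^U$ minimizes $\sum_ic_i(\E[C]-g_i)q_i/p_i$. The first term is decreasing
in $g_1$, and as $\nu_2\to\infty$ the minimum tends to the value of that term
at $g_1=L$. So for large $\nu_2$ this rule has $g_1$ close to $L$ and $p_2$
close to $1$. Fix such a $\nu_2$.

If instead $g_2$ is taken sufficiently small, then $p_2$ is close to $0$ and
$\Lambda_{11}$ is close to $1/(1-\rho_1)$. In both cases
$\Lambda_{21}\le(1-\rho)^{-2}$. Finally let $\Var S_1\to\infty$ with $\E[S_1]$
fixed, which does not affect $\bm g^U$. By \eqref{eq:const}, the ratio of the
two costs tends to the ratio of the two values of
$\Lambda_{11}+c_2\Lambda_{21}$. This can be made arbitrarily close to
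$(1-\rho)^{-2}$.

Part (iii) is proved in the appendix. \qed

\section{Suggestions for further research}\label{sec:further}

We have compared a gated polling system with retrials and glue periods to a
queue with delay dependent priorities, and obtained error bounds that do not
depend on the number of stations or the load. The constants in
Theorems~\ref{thm:main}, \ref{thm:general} and~\ref{thm:opt}(i) are not claimed
to be sharp. The extremal example for Theorem~\ref{thm:sharp}(i), with
$\rho=\frac12$, has $\Lambda_{22}\to\frac73$ and $D_2\to\frac53$. So the best
upper constant in Theorem~\ref{thm:main} lies between $\frac75$ and $4$. It
would be useful to determine it, and to find a realistic constant for
exponential glue periods.

The gain from randomization in the appendix is very small relative to the
cost. We do not know how large this gain can be, apart from the bound in
Theorem~\ref{thm:opt}(i). Nor do we know whether it persists when the
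constraint in \eqref{eq:opt} is dropped and the switchover times are constant.

Finally, our proofs use gated service and cyclic routing. One may ask whether
Kleinrock's formula, with suitable rates, has a similar guarantee for
exhaustive service and for polling tables.

\appendix
\section*{Appendix: A random glue period can be strictly better}

We prove Theorem~\ref{thm:opt}(iii). For a nonnegative random variable $G$
with $q=\E[e^{-G}]<1$ and $p=1-q$, define
\[
 J(G)=\frac qp\big(10-\E[G]\big)+\frac{\Var G}{20}+40p .
\]
For constants we have $J(g)\to\infty$ as $g\to0$, and $J(\log2)<30<J(2)$. So
the minimum of $J$ over $(0,2]$ is attained at some $g^*<2$, where
$q/p>1/(e^2-1)>1/10$. Let $G$ take the values $g^*+\log\cosh u\pm u$ with equal
probabilities. It has the same $p$ as $g^*$, and
\[
 J(G)-J(g^*)=\frac{u^2}{20}-\frac qp\log\cosh u .
\]
Fix $u>0$ so small that this is negative, $G>0$ and $\E[G]<2$.

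Take $N=2$, $L=2$, $\nu_1=1$, unit service times, $S_1=4$ and $\E[S_2]=4$. Thus
$(1-\rho)\E[C]=10$. Let $c_1=1$ and $c_2=\rho_2/\rho_1+\varepsilon$ with
$\varepsilon$ small, and choose $\Var S_2$ such that
$\varepsilon\sigma_2^2/(2\E[C])=20/\rho_1$. By \eqref{eq:pcl}, the cost equals a
constant that does not depend on the glue periods, plus
\[
 \Phi=\frac{q_1}{p_1}\big(\E[C]-g_1\big)+\frac{\rho_2}{\rho_1}d_2
 +\frac{\rho\,(\Var G_1+\Var G_2)}{20\rho_1}+\varepsilon\E[W_2]-\frac{20}{\rho_1}.
\]

For constant glue periods, \eqref{eq:const} and
Proposition~\ref{prop:resp}(iv) give
\[
 \varepsilon\E[W_2]\ge\frac{20}{\rho_1}\Lambda_{22}\ge\frac{20}{\rho_1}(1+\rho_1p_1)^2
 \ge\frac{20}{\rho_1}+40p_1 .
\]
Hence $\Phi\ge J(g_1)\ge J(g^*)$, for all values of $\varepsilon$, $\rho_1$,
$\rho_2$ and $\nu_2$.

Now take $G_1=G$ and $G_2=2-\E[G]$. Then $\kappa_2=0$ and
$\E[W_2]=d_2+m_2y_2/\E[C]$. Proposition~\ref{prop:resp}(iii) gives
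$\kappa_1M_{11}\le\frac12$, so \eqref{eq:y} implies
$y_2\le y_2^0+2\kappa_1M_{21}y_1^0$. As $\varepsilon\to0$, only the terms with
$\sigma_2^2$ in \eqref{eq:y0} grow, and we obtain
\[
 \limsup_{\varepsilon\to0}\varepsilon\E[W_2]\le\frac{20}{\rho_1}
 \Big(\Lambda_{22}+\frac{2m_2}{m_1}\kappa_1M_{21}\Lambda_{12}\Big).
\]
Here $\kappa_1\le m_1$, $\Lambda_{12}\le(1-\rho)^{-2}$, and
$M_{21}\le49\rho_1^2/(1-\rho)^2$ by \eqref{eq:Rt}.

Next let $\nu_2\to\infty$ and $\rho_2\to0$. Then $m_2\to\frac12$ and
$\Lambda_{22}\to\|fh\|^2$, computed with $f=f_1$. The coefficients of $fh$ are
nonnegative, the first is $1+\rho_1p_1$, and their sum is $1/(1-\rho_1)$. So
$\|fh\|^2=1+2\rho_1p_1+O(\rho_1^2)$. Therefore the upper limit of $\Phi$ is at
most $J(G)+O(\rho_1)$, which is less than $J(g^*)$ for small $\rho_1$. Choosing
first $\rho_1$, then $\rho_2$ and $\nu_2$, and then $\varepsilon$, we obtain an
instance in which $\Phi<J(g^*)$. \qed

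\end{document}
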